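# $\mathbb L_p$-Estimation Under Local Privacy in a Partially Linear Model: The Price of the Linear Part

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of an unknown linear part when the nonparametric component of a partially linear model is estimated under $\varepsilon$-local differential privacy, $\varepsilon\le1$. The design is uniform on a cube of fixed dimension and the noise is standard Gaussian. The vector of the $d_1$ linear coefficients has norm at most $R$, where $R\ge1$ is known. The nonparametric component lies in a known anisotropic Hölder class of effective smoothness $\bar\alpha$. Let $N=n\varepsilon^2\ge1$ and $\tau=\bar\alpha/(2\bar\alpha+2)$.

Without interaction, the minimax $\mathbb L_p$-risk, $1\le p<\infty$, is of order $\min\{1,(R^{\min(d_1-1,2)}/N)^\tau\}$. For $d_1=2$ the upper bound is proved when $N\ge CR\log(2R)$. With a fixed number $r$ of rounds and $d_1\ge4$, the order is $\min\{1,(1/N+R^2/N^r)^\tau\}$. The lower bound for several rounds rests on a Hardy-type inequality for the Radon transform.

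**Keywords:** local differential privacy, minimax rate, partially linear model, rounds of interaction, Fisher information, Radon transform

## 1. Introduction

Each of $n$ individuals holds one of the independent pairs $(X_i,Y_i)$, where $X_i=(U_i,T_i)\in[0,1]^{d_1}\times[0,1]^{d_2}$ and

$$Y_i=\beta'U_i+f(T_i)+\zeta_i,\qquad i=1,\dots,n. \tag{1}$$

The function $f$ is to be estimated, and $\beta$ is a nuisance parameter. Background on this model can be found in (Härdle, Liang & Gao, 2000).

Kouakou and Yodé (2020) estimate $f(t)$ by $n^{-1}\sum_i\mathcal L(U_i)K_h(T_i-t)Y_i$, where the second kernel $\mathcal L$ has integral one and vanishing first moments. This construction has an unusual feature: each term is computed from a single observation, with no knowledge of $\beta$. The linear part disappears from the mean, but it contributes a factor of order $1+\|\beta\|^2$ to the variance. When the data are pooled, one can subtract a pilot estimate of $\beta$, as in (Robinson, 1988).

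Can individuals who do not know $\beta$ also remove it from the variance? If not, how many rounds of feedback do they need? Local privacy gives these questions a precise meaning, because it prevents an individual from simply forwarding the observation.

**Definition 1.1** *An $r$-round protocol has budgets $\varepsilon_{ik}\ge0$, fixed in advance, with $\sum_{k=1}^r\varepsilon_{ik}\le\varepsilon$ for every $i$. In round $k$ the individuals independently publish $Z_{ik}\sim Q_{ik}(\cdot\mid X_i,Y_i,Z_{<k})$, with values in a standard Borel space. Here $Z_{<k}$ denotes all messages of earlier rounds, and*

$$Q_{ik}(A\mid x,y,Z_{<k})\le e^{\varepsilon_{ik}}\,Q_{ik}(A\mid \tilde x,\tilde y,Z_{<k})\quad\text{for all }A,\ (x,y),\ (\tilde x,\tilde y). \tag{2}$$

*Estimators are functions of the full transcript $Z$.*

The case $r=1$ is the non-interactive model, and $r=n$ contains the usual sequentially interactive model. For $1\le p,q<\infty$ we consider the minimax risk

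$$\mathcal R_r=\inf\ \sup_{\|\beta\|\le R,\ f\in H_{d_2}(\alpha,L)}\Big\{\mathbb E_{\beta,f}\|\widetilde f-f\|_p^q\Big\}^{1/q}.$$

The infimum runs over $r$-round protocols and estimators $\widetilde f$, the $\mathbb L_p$-norm is taken on $[0,1]^{d_2}$, and $H_{d_2}(\alpha,L)$ is the anisotropic Hölder class of Definition 2.1. Put

$$N=n\varepsilon^2,\qquad \frac1{\bar\alpha}=\sum_{j=1}^{d_2}\frac1{\alpha_j},\qquad \tau=\frac{\bar\alpha}{2\bar\alpha+2},\qquad \kappa=\min(d_1-1,2).$$

The following assumption is in force throughout.

**Assumption 1** *The $X_i$ are uniform on the cube, and the $\zeta_i$ are standard Gaussian and independent of the $X_i$. Moreover $R\ge1$, $0<\varepsilon\le1$ and $N\ge1$. The quantities $R,\alpha,L$ are known.*

Theorem 3.1 shows that, without interaction, the linear part divides the sample size by $R^\kappa$. Thus one linear covariate is free, two cost a factor $R$ (when $N\ge CR\log(2R)$), and three or more cost the factor $R^2$ paid by the kernel $\mathcal L$. Theorem 3.3 shows that, for $d_1\ge4$ and fixed $r$,

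$$\mathcal R_r\asymp\min\Big\{1,\Big(\frac1N+\frac{R^2}{N^r}\Big)^{\tau}\Big\}.$$

Under the same conditions, the minimax squared error for $\beta$ is of order $1/N+R^2/N^r$.

The exponent $\tau$ is known from private density estimation (Duchi, Jordan & Wainwright, 2018) and from private regression without a linear part (Györfi & Kroll, 2022). Efficiency under local privacy is studied in (Steinberger, 2024) for parametric models, using a two-step protocol. Kormos and van der Vaart (2026) study it for semiparametric models with a fixed mechanism. For a Gaussian mean in a large range, one round suffices up to logarithmic factors (Joseph, Kulkarni, Mao & Wu, 2019). Our results show that regression on several continuous covariates behaves differently.

Interaction is known to help in some learning problems (Kasiviswanathan et al., 2011; Dagan & Feldman, 2020) and in estimating a quadratic functional (Butucea, Rohde & Steinberger, 2023). Joseph, Mao and Roth (2020) separate $r$ rounds from $r+1$ rounds by a pointer-chasing problem. We know of no earlier matching bounds, for every fixed number of rounds, in a regression model.

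Several of our tools come from earlier work. Fisher information bounds for private channels appear in (Barnes, Chen & Özgür, 2020). The role of an $\mathbb L_\infty\to\mathbb L_2$ norm in the non-interactive model appears in (Edmonds, Nikolov & Ullman, 2020). Sharan, Sidford and Valiant (2019) follow a norm of the posterior, stage by stage, to prove memory lower bounds for regression. The new step here is Proposition 2.7. For $d_1\ge4$, it bounds the information in any private message by the Fisher information of the current posterior of $\beta$, so it can be iterated over rounds.

Constants $c,C,C_0,\dots$ are positive and depend only on $d_1,d_2,\alpha,L,p,q$ and on any letters shown as subscripts. The Euclidean norm is $\|\cdot\|$, and $\mathbf i^2=-1$. Section 2 describes the procedures and proves the auxiliary results. Section 3 contains the minimax theorems.

## 2. Preliminaries

### 2.1 Estimation Procedures and Selection Rule

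**Definition 2.1** *Let $\alpha\in(0,\infty)^{d_2}$ and $L>0$, and let $k_j$ be the largest integer strictly below $\alpha_j$. A function $f$ on $[0,1]^{d_2}$ belongs to $H_{d_2}(\alpha,L)$ if, for each $j$, its derivatives in $t_j$ of orders $0,\dots,k_j$ are bounded by $L$, and the derivative of order $k_j$ is $(\alpha_j-k_j)$-Hölder in $t_j$ with constant $L$.*

For $0<\delta\le1$, let $\mathcal P_\delta$ be the partition of $[0,1]^{d_2}$ obtained by cutting the $j$th side into $\lceil\delta^{-1/\alpha_j}\rceil$ equal intervals. Its number of cells $D$ satisfies

$$\delta^{-1/\bar\alpha}\le D\le2^{d_2}\delta^{-1/\bar\alpha}. \tag{3}$$

All estimators of $f$ below are clipped to $[-L,L]$. The symbol $\arg$ denotes the principal argument, set to zero where it is undefined.

**Private averages.** Suppose each member of a group of $m$ individuals computes a complex vector $W_i=W(X_i,Y_i)$, whose dimension and norm are bounded by a constant. Write

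$$\mu=\mathbb EW_1,\qquad g(t)=\mathbb E(W_1\mid T_1=t).$$

Given a scale $\rho\ge1$, put $\delta=\min\{1,(\rho^2/(m\varepsilon^2))^\tau\}$. Let $(e_l)$ be the orthonormal system of tensor Legendre polynomials on the cells of $\mathcal P_\delta$, of degree at most $\max_jk_j$ in each variable.

The vectors $W_i$ and $(W_ie_l(T_i))_l$ have $\ell_1$-norms at most $C$ and $C\sqrt D$. Individual $i$ publishes both, after adding independent Laplace noise to each real coordinate. Noise scales of order $1/\varepsilon$ and $\sqrt D/\varepsilon$ make each release $(\varepsilon/2)$-private (Dwork, McSherry, Nissim & Smith, 2006). Let $\widehat\mu$ be the average of the first releases. Let $\widehat g$ be the expansion in $(e_l)$ whose coefficients are the averages of the second releases.

**The phase estimator.** Fix a centre $\widetilde\beta$ and a scale $\rho\ge1$, and put $\omega=1/((L+\sqrt{d_1})\rho)$. Consider the boxes

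$$A_0=[0,1]^{d_1},\qquad A_*=[0,\tfrac12]^{d_1},\qquad A_j=\{u\in A_0:u_j\le\tfrac12\},\quad 1\le j\le d_1 .$$

Form the private averages, at scale $\rho$, of the vector with coordinates

$$W_A=|A|^{-1}1_A(U)\exp\{\mathbf i\omega(Y-\widetilde\beta'U)\},\qquad A\in\{A_0,A_*,A_1,\dots,A_{d_1}\}.$$

Then set

$$\widehat f=\frac{2\arg\widehat g_{A_*}-\arg\widehat g_{A_0}}{\omega},\qquad \widehat\beta_j=\widetilde\beta_j+\frac{4(\arg\widehat\mu_{A_0}-\arg\widehat\mu_{A_j})}{\omega}. \tag{4}$$

**Remark 2.2** *The function $\mathcal L=2|A_*|^{-1}1_{A_*}-1_{A_0}$ has integral one and vanishing first moments. So $\widehat f$ applies the device of (Kouakou & Yodé, 2020) to phases. Working with phases avoids truncating $Y$, which would cost a logarithm.*

**Selection of the scale.** After the first round the centre is random, so the appropriate scale is unknown. For $N$ larger than a constant $C_r$, one round with centre $\widetilde\beta$ and nominal scale $\rho$ proceeds as follows.

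Put $J=\lfloor\frac18\log_2N\rfloor$. For $j=0,\dots,J$, a fresh group of $\lfloor2^{-j-1}n/r\rfloor$ individuals produces the estimators (4) at scale $2^j\rho$, denoted $(\widehat\beta^{(j)},\widehat f^{(j)})$. The round returns the pair with index

$$\widehat\jmath=\min\big\{0\le j\le J:\ \|\widehat\beta^{(J)}-\widetilde\beta\|\le2^{j-1}\rho\big\}, \tag{5}$$

where $\widehat\jmath=J$ if the set is empty. The round uses at most $n/r$ individuals.

### 2.2 Auxiliary Lemmas

**Lemma 2.3** *For $s\ge2$ and $0<x\le1$, the private averages satisfy*

$$\big(\mathbb E\|\widehat\mu-\mu\|^s\big)^{1/s}\le\frac{C_s}{\sqrt{m\varepsilon^2}},\qquad \mathbb P(\|\widehat\mu-\mu\|>x)\le Ce^{-cm\varepsilon^2x^2}.$$

*Suppose also that $\rho^2\le m\varepsilon^2$ and $g=\Phi\circ f$, where $f\in H_{d_2}(\alpha,L)$ and the derivatives of $\Phi$ of orders $1,\dots,1+\max_jk_j$ are bounded by $C/\rho$. Then*

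$$\big(\mathbb E\|\widehat g-g\|_p^s\big)^{1/s}\le \frac{C_s}\rho\Big(\frac{\rho^2}{m\varepsilon^2}\Big)^\tau .$$

*Proof.* The difference $\widehat\mu-\mu$ is an average of independent centred vectors with subexponential norm at most $C/\varepsilon$. The Marcinkiewicz–Zygmund and Bernstein inequalities give the first two bounds.

For fixed $t$, only a bounded number of the $e_l(t)$ are nonzero, and $|e_l|\le C\sqrt D$. The same moment inequality gives

$$\big(\mathbb E\|\widehat g(t)-\mathbb E\widehat g(t)\|^s\big)^{1/s}\le C_sD/\sqrt{m\varepsilon^2}\le C_s\delta/\rho,$$

by (3) and the identity $1/(2\tau)=1+1/\bar\alpha$.

Next, $\mathbb E\widehat g=\Pi_1\cdots\Pi_{d_2}g$, where $\Pi_j$ is the piecewise polynomial projection in $t_j$. Each $\Pi_j$ has norm at most $C$ on $\mathbb L_\infty$. By the chain rule, the derivative of $g$ of order $k_j$ in $t_j$ has Hölder constant at most $C/\rho$. Taylor's formula then gives $\|g-\Pi_jg\|_\infty\le C\delta/\rho$. Telescoping the product yields $\|\mathbb E\widehat g-g\|_\infty\le C\delta/\rho$. Finally, we may assume $s\ge p$ and integrate over $t$. ∎

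**Lemma 2.4** *The estimators (4) always satisfy $\|\widehat\beta-\widetilde\beta\|\le C\rho$. If $f\in H_{d_2}(\alpha,L)$ and $\|\beta-\widetilde\beta\|\le\rho$, then for $s\ge2$*

$$\|\widehat\beta-\beta\|\le C\rho\|\widehat\mu-\mu\|,\qquad \big(\mathbb E\|\widehat f-f\|_p^s\big)^{1/s}\le C_s\Big(\frac{\rho^2}{m\varepsilon^2}\Big)^\tau.$$

*Proof.* The first assertion holds because $|\arg|\le\pi$. Put $\Delta=\beta-\widetilde\beta$, and let $u_A$ be the centre of the box $A$. By the symmetry of $A$,

$$g_A(t)=\sigma_A\,e^{\mathbf i\omega(f(t)+\Delta'u_A)},\qquad \sigma_A=\frac{e^{-\omega^2/2}}{|A|}\int_A\cos\big(\omega\Delta'(u-u_A)\big)du .$$

All angles here lie in $[-1,1]$. Hence $1/4\le\sigma_A\le1$, and both $g_A(t)$ and $\mu_A$ have real part at least $1/8$. Moreover,

$$\arg g_A=\omega(f+\Delta'u_A),\qquad \arg\mu_A=\omega\Delta'u_A+\arg\int e^{\mathbf i\omega f(t)}dt .$$

Now $2u_{A_*}=u_{A_0}$, and $4(u_{A_0}-u_{A_j})$ is the $j$th unit vector. So (4), evaluated at $g$ and $\mu$, returns exactly $f$ and $\beta$.

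If $\operatorname{Re}z\ge1/8$, then $|\arg w-\arg z|\le C|w-z|$ for every $w\in\mathbb C$. This gives the bound for $\widehat\beta$, and also $|\widehat f(t)-f(t)|\le C\rho\|\widehat g(t)-g(t)\|$. When $\rho^2\le m\varepsilon^2$ we apply Lemma 2.3, noting that $\omega\le1/\rho$. Otherwise the bound follows from clipping. ∎

**Lemma 2.5** *Let $f\in H_{d_2}(\alpha,L)$, let $(\widehat\beta,\widehat f)$ be the pair selected by (5), and put*

$$x=\frac{\|\beta-\widetilde\beta\|}\rho,\qquad \mathcal E=\frac{\sqrt N}{\rho}\|\widehat\beta-\beta\|+\Big(\frac N{\rho^2}\Big)^\tau\|\widehat f-f\|_p .$$

*Then $(\mathbb E\mathcal E^s)^{1/s}\le C_{r,s}(1+x)^5$ for every $s\ge2$.*

*Proof.* Let $\mathcal E_j$ be the same loss for the pair of index $j$. Lemmas 2.3 and 2.4 give

$$\mathcal E_j\le C\sqrt N(x+2^J)\ \text{ always},\qquad (\mathbb E\mathcal E_j^s)^{1/s}\le C_{r,s}2^{3j/2}\ \text{ if }2^j\ge x. \tag{6}$$

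If $x>2^J/8$, then $\sqrt N\le(16x)^4$, and the first bound suffices.

Suppose $x\le2^J/8$, and let $\Omega=\{\|\widehat\beta^{(J)}-\beta\|\le\rho/4\}$. Markov's inequality with exponent $2s$ gives

$$\mathbb P(\Omega^c)\le C_{r,s}(2^{3J/2}N^{-1/2})^{2s}\le C_{r,s}N^{-5s/8}.$$

Since $\mathcal E\le CN^{5/8}$, the contribution of $\Omega^c$ is bounded.

On $\Omega$, the ratio $\|\widehat\beta^{(J)}-\widetilde\beta\|/\rho$ is within $1/4$ of $x$. The set in (5) is therefore nonempty, and $x\le2^{\widehat\jmath}\le4x+1$. We conclude by summing the second bound in (6) over the indices $j$ with $x\le2^j\le4x+1$. ∎

We turn to the tools for the lower bounds. Let $\gamma$ be the standard Gaussian density. For measurable $\psi:[0,1]^{d_1}\times\mathbb R\to[-1,1]$, define

$$\mathcal T\psi(\beta)=\int_{[0,1]^{d_1}}\int_{\mathbb R}\psi(u,y)\,\gamma'(y-\beta'u)\,dy\,du .$$

Up to sign, this is the derivative of $\mathbb E\psi(U,\beta'U+\theta+\zeta)$ at $\theta=0$. Clearly $|\mathcal T\psi|\le\|\gamma'\|_1\le1$. The next lemma is a local form of the classical smoothing property of the Radon transform (Natterer, 1986).

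**Lemma 2.6** *Let $|\psi|\le1$, and let $B\subset\mathbb R^{d_1}$ be any ball of radius $\rho>0$.*

*(i) If $d_1\in\{2,3\}$ and $\rho\ge1$, then $|B|^{-1}\int_B|\mathcal T\psi|^2\le C\rho^{1-d_1}$.*

*(ii) If $d_1\ge4$, then $|B|^{-1}\int_B|\mathcal T\psi|^{5/2}\le C\rho^{-5/2}$.*

*Proof.* Replacing $\psi(u,y)$ by $\psi(u,y+\beta_0'u)$, we may centre $B$ at the origin. Split the cube into $d_1$ pyramids according to the largest coordinate of $u$. By symmetry it suffices to treat the first pyramid. There we write

$$u=\lambda(1,v),\qquad y=\lambda z,\qquad \beta=(a,b),\qquad \lambda\in(0,1],\quad v\in[0,1]^{d_1-1}.$$

The Jacobian is $\lambda^{d_1}$. Put $\gamma_\lambda(z)=\lambda\gamma(\lambda z)$ and $\psi_\lambda(v,z)=\psi(\lambda(1,v),\lambda z)$. The contribution of the pyramid is

$$\int_0^1\lambda^{d_1-2}\,\mathcal S_{\gamma_\lambda'}\psi_\lambda(a,b)\,d\lambda,\qquad\text{where}\quad \mathcal S_G\varphi(a,b)=\iint\varphi(v,z)\,G(z-a-b'v)\,dz\,dv .$$

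By Minkowski's inequality, it is enough to prove the bounds for $\mathcal S_G\varphi$ with $G=\gamma_\lambda'$, uniformly in $\lambda\in(0,1]$ and $|\varphi|\le1$.

*Localization.* On $B$ we have $|a+b'v|\le\sqrt{d_1}\rho$. So the part of $\varphi$ supported in $|z|>(\sqrt{d_1}+1)\rho$ contributes at most

$$\int_{|z|>\rho}|\gamma_\lambda'(z)|\,dz=2\gamma_\lambda(\rho)\le1/\rho$$

at each point of $B$. This is compatible with both claims. We may therefore assume $\|\varphi\|_2^2\le C\rho$.

*Plancherel's identity.* Write $\mathcal FG(\xi)=\int G(z)e^{-2\pi\mathbf i\xi z}dz$. For integrable $G$, the Fourier transform of $\mathcal S_G\varphi$ in the variable $a$ is

$$\mathcal FG(-\xi)\int\mathcal F[\varphi(v,\cdot)](\xi)\,e^{2\pi\mathbf i\xi b'v}\,dv .$$

Applying Plancherel's identity in $a$, then in $b$, then in $z$, we obtain

$$\int_{\mathbb R^{d_1}}|\mathcal S_G\varphi|^2\le\|\varphi\|_2^2\ \sup_{\xi\ne0}|\xi|^{1-d_1}|\mathcal FG(\xi)|^2. \tag{7}$$

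For $G=\gamma_\lambda'$ we have $|\mathcal FG(\xi)|\le2\pi|\xi|e^{-2\pi^2\xi^2}$. The supremum in (7) is then bounded when $d_1\le3$, which proves (i).

*Dyadic decomposition.* Let $\chi$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Define $G_j$ by

$$\mathcal FG_0(\xi)=\chi(\rho\xi)\mathcal FG(\xi),\qquad \mathcal FG_j(\xi)=\big[\chi(2^{-j}\rho\xi)-\chi(2^{1-j}\rho\xi)\big]\mathcal FG(\xi),\quad j\ge1 .$$

Then $G=\sum_jG_j$ in $\mathbb L_1$. Each $G_j$ is the convolution of the probability density $\gamma_\lambda$ with the derivative of a Schwartz kernel at scale $2^{-j}\rho$. Hence

$$\|\mathcal S_{G_j}\varphi\|_\infty\le\|G_j\|_1\le C2^j/\rho .$$

For $j\ge1$, the function $\mathcal FG_j$ is supported in $2^{j-1}\le\rho|\xi|\le2^{j+1}$. So (7) gives $|B|^{-1}\int_B|\mathcal S_{G_j}\varphi|^2\le C2^{j(3-d_1)}\rho^{-2}$. Combining the two estimates, for all $j\ge0$,

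$$|B|^{-1}\int_B|\mathcal S_{G_j}\varphi|^{5/2}\le C2^{j(7/2-d_1)}\rho^{-5/2}.$$

For $d_1\ge4$ these bounds decay geometrically. The triangle inequality in $\mathbb L_{5/2}(B)$ proves (ii). ∎

For a probability density $\nu$ on $\mathbb R^{d_1}$ with $\sqrt\nu\in C_c^\infty$, put

$$\mathcal J(\nu)=4\int\|\nabla\sqrt\nu\|^2,\qquad M(\nu)=\sup_{|\psi|\le1}\int(\mathcal T\psi)^2\,\nu .$$

**Proposition 2.7** *If $d_1\ge4$, then $M(\nu)\le C\mathcal J(\nu)$ for every such $\nu$.*

*Proof.* We use the Fefferman–Phong inequality (Fefferman, 1983; see also Chiarenza & Frasca, 1990). It states that, for $d\ge3$, $1<s\le d/2$, measurable $V\ge0$ and $w\in C_c^\infty(\mathbb R^d)$,

$$\int Vw^2\le C_{d,s}\ \sup_B\Big\{\operatorname{rad}(B)^2\Big(\frac1{|B|}\int_BV^s\Big)^{1/s}\Big\}\int\|\nabla w\|^2,$$

where the supremum is over all balls. Take $V=(\mathcal T\psi)^2$, $s=5/4$ and $w=\sqrt\nu$. By Lemma 2.6(ii), the supremum is bounded uniformly in $\psi$. ∎

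Fix a density supported in the unit ball with a smooth square root, and let $\nu_0$ be its dilation by the factor $R$. Then $\nu_0\le CR^{-d_1}$ and $\mathcal J(\nu_0)=C/R^2$.

**Proposition 2.8** *Let $f=f_0+\theta\phi$, with $f_0$ and $\phi$ bounded. Draw $\beta$ from $\nu_0$ and run any $r$-round protocol. The Fisher information about $\theta$ in the pair $(\beta,Z)$ satisfies*

$$I(\theta)\le C\|\phi\|_1^2\,N_*$$

*for each of the following choices:*

$$N_*=N;\qquad N_*=N/R^\kappa\ \text{ if }r=1;\qquad N_*=R^{-2}(1+C_0N/r)^r\ \text{ if }d_1\ge4. \tag{8}$$

*For the first and third choices, the final posterior $\nu_r$ of $\beta$, with $\theta$ known, also satisfies $\mathbb E\mathcal J(\nu_r)\le CN_*$. The constants do not depend on $r$.*

*Proof.* *The likelihood.* Fix a point $(x_0,y_0)$ and put $Q_{ik}^0=Q_{ik}(\cdot\mid x_0,y_0,Z_{<k})$. By (2), $Q_{ik}$ has a density $h_{ik}\in[e^{-\varepsilon_{ik}},e^{\varepsilon_{ik}}]$ with respect to $Q^0_{ik}$. Put $w_{ik}=h_{i1}\cdots h_{ik}$ and $w_{i0}=1$. For a given transcript, $w_{ik}$ is a function of $(x,y)$ with values in $[1/e,e]$.

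Let $P$ denote integration in $(x,y)$ under model (1), with the transcript held fixed. Given $\beta$ and $Z_{<k}$, the observations are independent, and the law of the $i$th one is tilted by $w_{i,k-1}$. Thus the messages of round $k$ are conditionally independent, with $Q^0_{ik}$-densities

$$\ell_{ik}=\frac{Pw_{ik}}{Pw_{i,k-1}}=1+\frac{P[w_{i,k-1}(h_{ik}-1)]}{Pw_{i,k-1}}\ \ge\ \frac1e .$$

These are smooth functions of $(\beta,\theta)$ with bounded derivatives. The posterior $\nu_k$ after round $k$ is proportional to $\nu_0\prod_i\prod_{l\le k}\ell_{il}$, so $\sqrt{\nu_k}\in C_c^\infty$.

*One message.* We have $|h_{ik}-1|\le2\varepsilon_{ik}$. For any first derivative $\partial$ in $(\beta,\theta)$, the quotient rule gives

$$|\partial\ell_{ik}|\le C\varepsilon_{ik}\big(|\partial P\psi_1|+|\partial P\psi_2|\big).$$

Here $\psi_1=w_{i,k-1}(h_{ik}-1)/(2e\varepsilon_{ik})$ and $\psi_2=w_{i,k-1}/e$; messages with $\varepsilon_{ik}=0$ contribute nothing. Both functions are bounded by one. They depend on the transcript but not on $\beta$.

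For any $|\psi|\le1$, put $\psi^t(u,y)=\psi(u,t,y+f(t))$. Then

$$\partial_{\beta_j}P\psi=-\int\mathcal T(u_j\psi^t)(\beta)\,dt,\qquad \partial_\theta P\psi=-\int\phi(t)\,\mathcal T\psi^t(\beta)\,dt .$$

Given $Z_{<k}$, the pair $(\beta,Z_{ik})$ has density $\ell_{ik}$ with respect to the product measure $\nu_{k-1}\otimes Q^0_{ik}$. Integrate $(\partial\ell_{ik})^2/\ell_{ik}$ first in $\beta$, and use Minkowski's inequality in $t$. This yields

$$\begin{aligned}\mathbb E\big[\|\nabla_\beta\log\ell_{ik}\|^2\mid Z_{<k}\big]&\le C\varepsilon_{ik}^2M(\nu_{k-1}),\\ \mathbb E\big[(\partial_\theta\log\ell_{ik})^2\mid Z_{<k}\big]&\le C\varepsilon_{ik}^2\|\phi\|_1^2M(\nu_{k-1}).\end{aligned}$$

*All rounds.* Given $\beta$, the scores of the messages are martingale differences. They are therefore orthogonal to each other and to $\nabla\log\nu_0(\beta)$. Put

$$N_k=\sum_i\varepsilon_{ik}^2,\qquad \mathcal J_k=\mathbb E\mathcal J(\nu_k)=\mathbb E\|\nabla\log\nu_k(\beta)\|^2 .$$

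Then $\sum_kN_k\le N$, and

$$\mathcal J_k\le\mathcal J_{k-1}+CN_k\,\mathbb EM(\nu_{k-1}),\qquad I(\theta)\le C\|\phi\|_1^2\sum_{k=1}^rN_k\,\mathbb EM(\nu_{k-1}). \tag{9}$$

Since $M\le1$ and $\mathcal J_0\le C\le CN$, the first choice in (8) is valid. Lemma 2.6 gives $M(\nu_0)\le CR^{-\kappa}$ for $d_1\ge2$, and this bound is trivial for $d_1=1$. This proves the claim for the second choice.

If $d_1\ge4$, Proposition 2.7 turns (9) into

$$\mathcal J_k\le(1+C_0N_k)\,\mathcal J_{k-1}.$$

By telescoping, both $\mathcal J_r$ and $C_0\sum_kN_k\mathcal J_{k-1}$ are at most

$$\mathcal J_0\prod_{k=1}^r(1+C_0N_k)\le\mathcal J_0(1+C_0N/r)^r .$$

A second application of Proposition 2.7, in the bound for $I(\theta)$, completes the proof. ∎

**Lemma 2.9** *For each choice of $N_*$ in (8), we have $\mathcal R_r\ge c\min\{1,N_*^{-\tau}\}$, with $c$ independent of $r$.*

*Proof.* We use Assouad's method (Tsybakov, 2009). Put $\delta=\min\{1,N_*^{-\tau}\}$ and fix a nonzero $\Psi\in C_c^\infty((0,1)^{d_2})$. For each cell $K\in\mathcal P_\delta$, let $\phi_K$ be the function $c_1\delta\Psi$ transported affinely to $K$. For small $c_1$, all the functions $f_\theta=\sum_K\theta_K\phi_K$, $\theta\in[0,1]^D$, belong to $H_{d_2}(\alpha,L)$. By (3),

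$$\|\phi_K\|_1^2\le Cc_1^2\delta^{1/\tau}\le Cc_1^2/N_* .$$

Let $\mathbb Q_\theta$ be the law of $(\beta,Z)$ when $\beta\sim\nu_0$ and $f=f_\theta$. Along any edge of $[0,1]^D$, Proposition 2.8 bounds the Fisher information $I$ by $Cc_1^2$. The total variation distance between the laws at the two endpoints is at most $\frac12\int_0^1\sqrt I$, which is at most $1/2$ for small $c_1$.

On the cell $K$, every estimator satisfies $\int_K|\widetilde f|+\int_K|\widetilde f-\phi_K|\ge\|\phi_K\|_1$. Averaging over $\theta\in\{0,1\}^D$ and summing over the cells, the Bayes $\mathbb L_1$-risk is at least $\frac14\sum_K\|\phi_K\|_1=c\delta$. This suffices because $p,q\ge1$. ∎

## 3. Main Results

### 3.1 Non-Interactive Estimation

**Theorem 3.1** *Under Assumption 1,*

$$c\min\Big\{1,\Big(\frac{R^{\kappa}}N\Big)^\tau\Big\}\le\mathcal R_1\le C\min\Big\{1,\Big(\frac{R^{\kappa}}N\Big)^\tau\Big\},\qquad\kappa=\min(d_1-1,2).$$

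*For $d_1=2$, the upper bound is asserted only when $N\ge C_1R\log(2R)$, for a sufficiently large constant $C_1$.*

**Remark 3.2**

*(i) For $d_1\ge3$, no non-interactive protocol improves on the factor $R^2$ produced by the second kernel $\mathcal L$, however large $n$ is.*

*(ii) For $d_1=1$, the estimator below does not use $R$. It attains the rate $N^{-\tau}$ uniformly over $\beta\in\mathbb R$, without estimating $\beta$.*

*Proof.* The lower bound is Lemma 2.9. The zero estimator gives $\mathcal R_1\le L$. For $d_1\ge3$, the upper bound follows from Lemma 2.4 with $\widetilde\beta=0$, $\rho=R$ and $m=n$.

Let $d_1\le2$. We divide the response by the first covariate, which turns $\beta_1$ into a constant phase. Put $S=1/U^{(1)}$ and $\omega=1/(2L+1)$. When $d_1=2$, also put $V=U^{(2)}/U^{(1)}$. Then

$$SY=\beta_1+\beta_2V+S\,(f(T)+\zeta),$$

where the term $\beta_2V$ is absent if $d_1=1$. For an integer $j$ and $l\in\{0,1\}$, define the bounded statistics

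$$W_l=2S^{d_1+1}e^{\omega^2S^2/2}\,e^{\mathbf i\omega SY}\,1_{\{1+l/2\le S<(3+l)/2\}}\times\begin{cases}1,&d_1=1,\\ e^{-2\pi\mathbf ijV}1_{\{V\le1\}},&d_1=2.\end{cases}$$

For $d_1=1$, the variable $S$ has density $x^{-2}$ on $[1,2]$. For $d_1=2$, the pair $(S,V)$ has density $x^{-3}$ at $(x,v)\in[1,2]\times[0,1]$. Therefore

$$g_l(t)=2\eta_j\int_{1+l/2}^{(3+l)/2}e^{\mathbf i\omega xf(t)}dx,\qquad \eta_j=e^{\mathbf i\omega\beta_1}\times\begin{cases}1,&d_1=1,\\ \int_0^1e^{\mathbf i(\omega\beta_2-2\pi j)v}dv,&d_1=2.\end{cases}$$

Since $|\omega xf|\le1$,

$$g_1=e^{\mathbf i\omega f/2}g_0,\qquad |\eta_j|\cos1\le|g_0(t)|,\qquad |\eta_j|\cos1\le|\mu_0|\le|\eta_j| .$$

Form the private averages of $(W_0,W_1)$ at scale $\rho=1$, and put $\widehat f_j=(2/\omega)\arg(\widehat g_1/\widehat g_0)$. If $|\eta_j|\ge1/6$, then

$$|\widehat f_j(t)-f(t)|\le C\|\widehat g(t)-g(t)\| .$$

Indeed, this follows from smoothness when $\|\widehat g(t)-g(t)\|$ is small, and from clipping otherwise. By Lemma 2.3, a group of size $m\ge\varepsilon^{-2}$ achieves

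$$\big(\mathbb E\|\widehat f_j-f\|_p^q\big)^{1/q}\le C(m\varepsilon^2)^{-\tau}\qquad\text{whenever }|\eta_j|\ge1/6. \tag{10}$$

For $d_1=1$ we have $|\eta_j|=1$, and taking $m=n$ finishes the proof.

For $d_1=2$, assign $m=\lfloor n/(3R)\rfloor$ individuals to each integer $j$ with $|j|\le R$. Then $m\varepsilon^2\ge N/(6R)\ge1$. Return $\widehat f_j$ for the group with the largest $|\widehat\mu_0|$. This choice is made after all messages have been published, so the protocol has one round.

The integer nearest to $\omega\beta_2/(2\pi)$ is among those used, and it satisfies $|\eta_j|\ge2/\pi$. Its group therefore has $|\mu_0|>1/3$. By Lemma 2.3, all groups satisfy $|\widehat\mu_0-\mu_0|\le1/12$, except on an event of probability at most

$$CRe^{-cN/R}\le Ce^{-cN/(2R)}\le C(R/N)^{q\tau}.$$

The first inequality uses $N\ge C_1R\log(2R)$. The loss on this exceptional event is at most $2L$.

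Outside it, the selected index has $|\eta_j|\ge1/6$. Parseval's identity gives $\sum_j|\eta_j|^2\le1$, so there are at most $36$ such indices. Summing (10) over them yields the bound $C(R/N)^\tau$. ∎

### 3.2 Estimation in Several Rounds

**Theorem 3.3** *Suppose that Assumption 1 holds and $d_1\ge4$. For an integer $r\ge1$, put*

$$v_r=\frac1N+\frac{R^2}{N^r}.$$

*Then*

$$c_r\min\{1,v_r^\tau\}\le\mathcal R_r\le C_r\min\{1,v_r^\tau\}.$$

*Over the same protocols and parameters,*

$$c_rv_r\le\inf\,\sup\,\mathbb E_{\beta,f}\|\widehat\beta-\beta\|^2\le C_rv_r .$$

*The last lower bound remains true when $f=0$ is known. Both upper bounds hold for every $d_1\ge1$.*

**Remark 3.4**

*(i) For $d_1\ge4$ and fixed $r$, a small fixed accuracy requires a sample size of order $R^{2/r}/\varepsilon^2$, and this order suffices. Each additional round changes the exponent.*

*(ii) For $d_1\in\{2,3\}$ and $r\ge2$, the exact rate is left open. Adaptation to $\alpha$ is not addressed.*

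*Proof.* Since $N\ge1$, we have $(1+C_0N/r)^r\le C_rN^r$. The lower bound on $\mathcal R_r$ follows from Lemma 2.9, with the first and third choices in (8).

For $\beta$ we use the argument behind the van Trees inequality (Gill & Levit, 1995). Take $f=0$ and $\beta\sim\nu_0$. For every transcript, integration by parts gives

$$d_1=-\int(\beta-\widehat\beta)'\nabla\nu_r(\beta)\,d\beta .$$

Take expectations and apply the Cauchy–Schwarz inequality. By Proposition 2.8,

$$d_1^2\le\mathbb E\|\widehat\beta-\beta\|^2\ \mathbb E\mathcal J(\nu_r)\le C_r\min\{N,N^r/R^2\}\ \mathbb E\|\widehat\beta-\beta\|^2 .$$

We now prove the upper bounds. If $N\le C_r$, the zero estimators suffice. Otherwise, run the procedure (5) in each of the $r$ rounds, with fresh individuals. Round $k$ has nominal scale

$$\rho_k=\max\{1,RN^{-(k-1)/2}\}.$$

Its centre is $0$ for $k=1$, and the estimate of $\beta$ returned by the previous round for $k>1$.

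Let $x_k$ and $\mathcal E^{(k)}$ be the quantities of Lemma 2.5 in round $k$. Then $x_1\le1$. Since $\rho_{k+1}\ge\rho_k/\sqrt N$, we also have $x_{k+1}\le\mathcal E^{(k)}$. Applied conditionally on earlier rounds, Lemma 2.5 gives

$$\mathbb E(\mathcal E^{(k)})^s\le C_{r,s}\,\mathbb E(1+x_k)^{5s}\qquad\text{for all }s\ge2 .$$

By induction, $\mathbb E(\mathcal E^{(r)})^s\le C_{r,s}$ for all $s\ge2$. As $\rho_r^2/N\le v_r$, the pair returned by the last round satisfies both upper bounds. ∎

**Corollary 3.5** *Suppose that Assumption 1 holds, and put $\mathcal R_\infty=\inf_r\mathcal R_r$.*

*(i) If $N\ge C_2\log(2R)\log(2N)$ with $C_2$ sufficiently large, then $cN^{-\tau}\le\mathcal R_\infty\le CN^{-\tau}$.*

*(ii) If $d_1\ge4$ and $N\le(2/C_0)\log R$, then $\mathcal R_\infty\ge c$.*

*Proof.* Both lower bounds follow from Lemma 2.9, using $(1+C_0N/r)^r\le e^{C_0N}$ for (ii).

For the upper bound, take $r=\lceil\log_2R\rceil+1$. In round $k<r$, apply (4) to $\lfloor n/(2r)\rfloor$ fresh individuals at scale $R2^{1-k}$. The centre is the previous estimate of $\beta$, starting from $0$.

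By Lemmas 2.3 and 2.4, the error after round $k$ is at most $R2^{-k}$ for every $k<r$, except on an event of probability at most $Cre^{-cN/r}\le CN^{-q}$. The loss on that event is at most $2L$. Outside it, the last centre is within distance one of $\beta$. Lemma 2.4, applied to $\lfloor n/2\rfloor$ remaining individuals with $\rho=1$, gives the rate $N^{-\tau}$. ∎
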